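\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\est}{\widetilde{\theta}_G^{\tau}}
\newcommand{\toL}{\overset{\mathcal L}{\longrightarrow}}

\begin{document}

\title{\textbf{A short proof of the asymptotic normality of restricted
Gaussian estimators based on density power divergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Felipe, Jaenada, Miranda and Pardo (2023) obtained the limit law of the
restricted minimum density power divergence Gaussian estimator (RMDPDGE) from
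its Lagrange equations, after a long study of the gradient and the Hessian of
the objective function. This paper gives a short proof of their theorem. The
objective function is expanded in the log-likelihood ratio, which is a
quadratic polynomial in the observation, and the limit law follows by
completing a square. There is no Hessian to compute, no Lagrange multiplier
and no preliminary rate of convergence. The mean and the covariance matrix
need only be differentiable at the true parameter. We also prove the
consistency of the global maximizer, without compactness of the parameter
space, and show that the normality of the data cannot be dropped.
\end{abstract}

\section{Introduction}

Consider a random sample $Y_1,\dots,Y_n$ from a population $Y$ in
$\mathbb R^m$, whose mean $\mu(t)$ and positive definite covariance matrix
$\Sigma(t)$ are specified up to a parameter $t\in\Theta\subset\mathbb R^d$.
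The letter $\theta$ is reserved for the true value. Let $\phi_t$ be the
density of $\mathcal N(\mu(t),\Sigma(t))$, let
$c(t)=(2\pi)^{-m/2}|\Sigma(t)|^{-1/2}$ be its maximum, and write
$E_n[f]=n^{-1}\sum_{i=1}^n f(Y_i)$. For $s\ge0$,
\begin{equation}\label{power}
\phi_t^{1+s}=\frac{c(t)^s}{(1+s)^{m/2}}\times
\Big(\text{density of }\mathcal N\big(\mu(t),\Sigma(t)/(1+s)\big)\Big).
\end{equation}

Zhang (2019) estimated $\theta$ by maximizing $H_n^0(t)=E_n[\log\phi_t]$. To
gain robustness, Castilla and Zografos (2022) used instead the density power
divergence (DPD) of Basu et al.\ (1998). For a tuning parameter $\tau>0$ the
function to be maximized becomes
\begin{align}
H_n^\tau(t)&=\frac{1+\tau}{\tau}\,c(t)^\tau\left[\frac1n\sum_{i=1}^n
e^{-\frac\tau2(Y_i-\mu(t))^T\Sigma(t)^{-1}(Y_i-\mu(t))}
-\frac{\tau}{(1+\tau)^{m/2+1}}\right]-\frac1\tau\notag\\
&=\frac{1+\tau}{\tau}\,E_n[\phi_t^\tau]-\int\phi_t^{1+\tau}-\frac1\tau,
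\label{H}
\end{align}
where the second line follows from (\ref{power}).

Two matrices describe the limit law. From now on $\mu$, $\Sigma$, $c$ and
$\phi$ without an argument are evaluated at $\theta$, and $\mu_i$, $\Sigma_i$
denote partial derivatives at $\theta$. With
$\Delta_s^i=\frac s2\tr(\Sigma^{-1}\Sigma_i)$, the $d\times d$ matrices $J_s$
and $K_\tau$ have entries
\begin{align}
J_s^{ij}&=\frac{c^s}{(1+s)^{m/2+2}}\Big[(1+s)\,\mu_i^T\Sigma^{-1}\mu_j
+\Delta_s^i\Delta_s^j
+\tfrac12\tr(\Sigma^{-1}\Sigma_i\Sigma^{-1}\Sigma_j)\Big],\label{J}\\
K_\tau^{ij}&=J_{2\tau}^{ij}
-\frac{c^{2\tau}}{(1+\tau)^{m+2}}\,\Delta_\tau^i\Delta_\tau^j.\label{K}
\end{align}

Suppose now that the parameter is known to lie in
\[
\Theta_0=\{t\in\Theta:\ g(t)=0_r\},
\]
where $g:\mathbb R^d\to\mathbb R^r$ is continuously differentiable and the
$d\times r$ matrix $G=\partial g^T(\theta)/\partial\theta$ has rank $r$.
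Aitchison and Silvey (1958) treated maximum likelihood under such restrictions
by linearizing the Lagrange equations and inverting a bordered matrix. Basu et
al.\ (2018, Theorem 2) extended the result to the DPD, under regularity
conditions involving third derivatives. For the normal family parametrized by
its mean and covariance matrix, Mart\'in and Almaraz (2026, first version 2020)
gave $J_\tau$ and $K_\tau$ in terms of Kronecker products and studied
consistent roots of the restricted estimating equations. The result for
general $\mu(t)$ and $\Sigma(t)$ is the main theorem of Felipe et al.\ (2023,
Theorem 4 of the arXiv version). Their proof follows the Lagrangian route. It
evaluates the variance of the gradient and the limit of the Hessian term by
term in two long appendices, and it takes for granted that the estimator lies
within $O_p(n^{-1/2})$ of $\theta$.

The proof given here never differentiates $H_n^\tau$ with respect to $t$. On
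writing $\phi_t=\phi e^h$, the two terms of (\ref{H}) involve only
$e^{\tau h}$ and $e^{(1+\tau)h}$. When these scalar exponentials are expanded,
the whole Hessian calculation reduces to $\tau-(1+\tau)=-1$. One comparison
between two values of $H_n^\tau$ then yields both the rate and the limit law,
while (\ref{J}) and (\ref{K}) come from the mean and the variance of a single
sum of independent variables.

Several ingredients are classical. Maximizing a quadratic approximation over a
tangent set goes back to Chernoff (1954); see Geyer (1994) for constrained
M-estimators. The comparison by completion of the square is that of Pollard
(1984, Section VII.1) and van der Vaart (1998, Theorem 5.23), and Ju\'arez and
Schucany (2006) applied the latter theorem to unrestricted DPD estimators. The
comparison point is built as in the usual proof of Lyusternik's tangent space
theorem. The integral forms of $J_\tau$ and $K_\tau$ are due to Basu et al.\
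(1998), and Felipe et al.\ (2023) also use (\ref{power}). What this paper adds
is the use of $h$ as the variable, both for the local expansion and for
consistency. None of the theorems on estimators just mentioned is invoked.

Section 2 states and proves the theorem. Section 3 examines what happens for
non-normal data, and Section 4 concludes. The three auxiliary propositions are
proved in the Appendix.

\section{Asymptotic distribution of the RMDPDGE}

Throughout, $\tau\ge0$ is fixed.

\begin{definition}
An RMDPDGE is a statistic $\est$ with values in $\Theta_0$ which, with
probability tending to one, maximizes $H_n^\tau$ over $\Theta_0$.
\end{definition}

Felipe et al.\ (2023) assume that the true distribution belongs to the model
and leave the regularity conditions implicit. We spell them out.
\begin{itemize}
\item[(C1)] $Y\sim\mathcal N(\mu(\theta),\Sigma(\theta))$, where
$\theta\in\Theta_0$ is an interior point of $\Theta$.
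\item[(C2)] $\mu(\cdot)$ and $\Sigma(\cdot)$ are differentiable at $\theta$,
and $J_\tau$ is nonsingular.
\end{itemize}
Their appendices take all expectations under the normal law in (C1), and
Section 3 shows that the theorem is false if only the first two moments are
specified. Condition (C2) says that the matrices in the theorem are defined.
Both conditions are in force in this section and in the Appendix. For
consistency alone we also use identifiability, in the following form.
\begin{itemize}
\item[(C3)] If $t_k\in\Theta_0$ and $(\mu(t_k),\Sigma(t_k))\to(\mu,\Sigma)$,
then $t_k\to\theta$.
\end{itemize}

Let $E[f]=\int f\phi$, let $u=\partial\log\phi_t/\partial t\,|_{t=\theta}$,
and put
\[
S_n=(E_n-E)[\phi^\tau u],\qquad
L_n(t)=\frac{H_n^\tau(t)-H_n^\tau(\theta)}{1+\tau}.
\]
Three propositions prepare the theorem.

\begin{proposition}\label{moments}
$E[\phi^\tau uu^T]=J_\tau$ and $\Cov[\phi^\tau(Y)u(Y)]=K_\tau$. In particular
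$J_\tau$ is positive definite and $n^{1/2}S_n\toL\mathcal N(0_d,K_\tau)$.
\end{proposition}

\begin{proof}
Given in Appendix A.
\end{proof}

\begin{proposition}\label{expansion}
If $t_n=\theta+\delta_n$ are random points of $\Theta$ and $\delta_n\to0$ in
probability, then
\[
L_n(t_n)=\delta_n^TS_n-\tfrac12\delta_n^TJ_\tau\delta_n
+o_p\big(|\delta_n|^2+n^{-1}\big).
\]
\end{proposition}

\begin{proof}
Given in Appendix B.
\end{proof}

\begin{proposition}\label{consistency}
Assume (C3) and let $\varepsilon>0$. With probability tending to one,
$L_n(t)<0$ for all $t\in\Theta_0$ with $|t-\theta|\ge\varepsilon$. Since
$L_n(\theta)=0$, every RMDPDGE is consistent.
\end{proposition}

\begin{proof}
Given in Appendix C.
\end{proof}

\begin{theorem}[Felipe et al., 2023]\label{main}
Assume (C1) and (C2). If (C3) holds or, more generally, if $\est$ is
consistent, then
\[
n^{1/2}(\est-\theta)\toL
\mathcal N\big(0_d,\ P_\tau^*K_\tau P_\tau^{*T}\big),
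\]
where
\[
P_\tau^*=J_\tau^{-1}-Q_\tau G^TJ_\tau^{-1},\qquad
Q_\tau=J_\tau^{-1}G\,[G^TJ_\tau^{-1}G]^{-1}.
\]
\end{theorem}

\begin{proof}
By Proposition \ref{consistency}, $\est$ is consistent in either case. Write
$J,P,Q$ for $J_\tau,P_\tau^*,Q_\tau$, and $|x|_J^2=x^TJx$. The definitions
give
\begin{equation}\label{algebra}
P^T=P,\qquad G^TQ=I_r,\qquad G^TP=0,\qquad PJ+QG^T=I_d.
\end{equation}
Let $z_n=PS_n$. By Proposition \ref{moments}, $n^{1/2}z_n$ has the stated
limit law, so it suffices to show that $\est-\theta=z_n+o_p(n^{-1/2})$.

Take any random points $t_n=\theta+\delta_n$ of $\Theta_0$ with $\delta_n\to0$
in probability. Since $g(t_n)=g(\theta)$, we have
$G^T\delta_n=o_p(|\delta_n|)$. The transpose of the last identity in
(\ref{algebra}) gives $S_n=Jz_n+GQ^TS_n$, and hence
$\delta_n^TS_n=\delta_n^TJz_n+o_p(|\delta_n|n^{-1/2})$. Insert this in
Proposition \ref{expansion} and complete the square. As
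$|\delta_n|\le|\delta_n-z_n|+O_p(n^{-1/2})$, the result is
\begin{equation}\label{square}
2L_n(t_n)=|z_n|_J^2-\big(1+o_p(1)\big)\,|t_n-\theta-z_n|_J^2+o_p(n^{-1}).
\end{equation}

Next we find a point of $\Theta_0$ at which the middle term is negligible. By
(\ref{algebra}), the continuously differentiable map
\[
F(t)=PJ(t-\theta)+Qg(t)
\]
vanishes at $\theta$, has derivative $I_d$ there, and satisfies $G^TF=g$. By
the inverse function theorem, $t_n^*=F^{-1}(z_n)\in\Theta$ is defined with
probability tending to one (put $t_n^*=\theta$ otherwise), and
$t_n^*-\theta=z_n+o_p(n^{-1/2})$. Moreover $g(t_n^*)=G^Tz_n=0_r$, so
$t_n^*\in\Theta_0$.

Therefore $L_n(\est)\ge L_n(t_n^*)$ with probability tending to one. Applying
(\ref{square}) to both sides, we obtain
\[
\big(1+o_p(1)\big)\,|\est-\theta-z_n|_J^2\le o_p(n^{-1}),
\]
as required.
\end{proof}

\begin{remark}
The conclusion of Theorem \ref{main} implies consistency. Thus, under (C1) and
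(C2), the theorem covers every case in which its conclusion is true.
Consistency itself requires some identifiability: if $m=1$, $\mu(t)=t_1^2$,
$\Sigma(t)=t_2$, $g(t)=t_2-1$ and $\theta=(1,1)^T$, a maximizer can always be
chosen with $t_1\le0$. With no restrictions the proof applies with
$P_\tau^*=J_\tau^{-1}$ and gives the covariance matrix
$J_\tau^{-1}K_\tau J_\tau^{-1}$.
\end{remark}

\begin{remark}
Mart\'in and Almaraz (2026) observed that the objective function can be
unbounded in small samples. If (C3) holds and $\mu(\cdot)$, $\Sigma(\cdot)$
are continuous near $\theta$, a global maximizer nevertheless exists with
probability tending to one. Indeed, Proposition \ref{consistency} confines the
search to the set $\{t\in\Theta_0:|t-\theta|\le\varepsilon\}$. For small
$\varepsilon$ this set is compact and $H_n^\tau$ is continuous on it.
\end{remark}

\section{The RMDPDGE outside the normal model}

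One might hope to replace normality in (C1) by the requirement that $Y$ have
mean $\mu(\theta)$ and covariance matrix $\Sigma(\theta)$. This fails for
every $\tau\ge0$.

\begin{example}
Let $m=1$, $\mu(t)=t_1$, $\Sigma(t)=t_2>0$ and $g(t)=t_1$. Let $Y=\pm1$ with
equal probabilities, so that $\theta=(0,1)^T$. On $\Theta_0$ the objective
function depends on the data only through $Y_i^2=1$. Its derivative with
respect to $x=1/t_2$ has the sign of
\[
(1-x)e^{-\tau x/2}-\tau(1+\tau)^{-3/2}.
\]
This changes sign once, from positive to negative, at a point $x_\tau$ with
$x_0=1$ and $0<x_\tau<1$ for $\tau>0$. Hence $\est=(0,1/x_\tau)^T$ for every
sample. It is not random, although $P_\tau^*K_\tau P_\tau^{*T}\ne0$, and for
$\tau>0$ it is not consistent.
\end{example}

Mart\'in and Mar\'in (2026) describe the corresponding scale bias for
elliptical distributions.

\begin{remark}
For $\tau=0$ the data enter our proofs only through $(E_n-E)[h]$, with $h$ a
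polynomial of degree at most two. These variables are centred whenever the
first two moments of $Y$ are correctly specified. If $Y$ also has finite
fourth moments, the same proof gives Theorem \ref{main} with $K_0$ replaced by
the true covariance matrix of $u(Y)$. For instance, let $Y$ be exponential
with mean $\theta$, with no restrictions. Then
$u(y)=(y^2-\theta y-\theta^2)/\theta^3$ has variance $13/\theta^2$, while
(\ref{J}) and (\ref{K}) give $J_0=K_0=3/\theta^2$. The asymptotic variance is
$13\theta^2/9$ rather than $\theta^2/3$.
\end{remark}

\section{Conclusions}

For all $\tau\ge0$ and general nonlinear equality restrictions, the limit law
of the RMDPDGE follows from one variance calculation, the Taylor formula for
the exponential function and the completion of a square. The argument uses no
derivatives other than those which appear in the statement. Consistency of the
global maximizer, which the original proof presupposes, needs in addition only
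identifiability and the uniform law of large numbers for ellipsoids.

\section{Appendix}

Let $V$ be the finite-dimensional space of real polynomials on $\mathbb R^m$
of degree at most two, with norm $\|h\|=\sup_y|h(y)|/w(y)$, where
$w(y)=1+|y|^2$. Put
\[
h_t=\log(\phi_t/\phi)\in V,\qquad B_s(x)=\int_0^xe^{sv}\,dv,
\]
so that $B_0(x)=x$ and $B_s(x)=(e^{sx}-1)/s$ for $s>0$. Substituting
$\phi_t=\phi e^{h_t}$ in (\ref{H}) gives the exact identity
\begin{equation}\label{identity}
L_n(t)=E_n[\phi^\tau B_\tau(h_t)]-E[\phi^\tau B_{1+\tau}(h_t)].
\end{equation}
It also holds for $\tau=0$, because $E[B_1(h_t)]=\int(\phi_t-\phi)=0$.

\subsection{Appendix A (Proof of Proposition \ref{moments})}

Fix $v\in\mathbb R^d$, and put $\dot\mu=\sum_iv_i\mu_i$ and
$\dot\Sigma=\sum_iv_i\Sigma_i$. Write
$\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}
=O\operatorname{diag}(b_1,\dots,b_m)O^T$ with $O$ orthogonal, and let
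$a=O^T\Sigma^{-1/2}\dot\mu$ and $x=O^T\Sigma^{-1/2}(y-\mu)$. Then
\begin{align*}
v^Tu(y)&=\dot\mu^T\Sigma^{-1}(y-\mu)
+\tfrac12(y-\mu)^T\Sigma^{-1}\dot\Sigma\Sigma^{-1}(y-\mu)
-\tfrac12\tr(\Sigma^{-1}\dot\Sigma)\\
&=\sum_{k=1}^m\Big\{a_kx_k+\tfrac12b_k(x_k^2-1)\Big\}.
\end{align*}
When $y\sim\mathcal N(\mu,\Sigma/(1+s))$, the $x_k$ are independent
$\mathcal N(0,1/(1+s))$ variables, and $x_k^2$ has variance $2/(1+s)^2$ and is
uncorrelated with $x_k$. So the sum has mean and variance
\[
-\frac{s\sum_kb_k}{2(1+s)}=-\frac{v^T\Delta_s}{1+s}
\qquad\text{and}\qquad
\frac{\sum_ka_k^2}{1+s}+\frac{\sum_kb_k^2}{2(1+s)^2},
\]
where $\sum_ka_k^2=\dot\mu^T\Sigma^{-1}\dot\mu$ and
$\sum_kb_k^2=\tr\big((\Sigma^{-1}\dot\Sigma)^2\big)$. By (\ref{power}) and
(\ref{J}),
\[
E[\phi^s\,v^Tu]=-\frac{c^s\,v^T\Delta_s}{(1+s)^{m/2+1}},\qquad
E[\phi^s(v^Tu)^2]=v^TJ_sv.
\]
As $v$ is arbitrary, the choices $s=\tau$ and $s=2\tau$ give the two
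identities. Thus $J_\tau$ is positive semidefinite, hence positive definite by
(C2). The central limit theorem gives the last assertion.
\ \rule{0.5em}{0.5em}

\subsection{Appendix B (Proof of Proposition \ref{expansion})}

By Taylor's formula, $|B_s(x)-x-sx^2/2|\le s^2|x|^3e^{s|x|}/6$. Choose
$\eta>0$ so small that $W=w^3e^{(1+\tau)\eta w}$ satisfies $E[W]<\infty$.
Since $\phi^\tau$ is bounded, (\ref{identity}) gives, whenever $h=h_t$ has
$\|h\|\le\eta$,
\begin{align*}
L_n(t)&=E_n\Big[\phi^\tau\Big(h+\frac\tau2h^2\Big)\Big]
-E\Big[\phi^\tau\Big(h+\frac{1+\tau}2h^2\Big)\Big]+r_n(h)\\
&=(E_n-E)[\phi^\tau h]-\frac12E[\phi^\tau h^2]
+\frac\tau2(E_n-E)[\phi^\tau h^2]+r_n(h),
\end{align*}
with $|r_n(h)|\le C\|h\|^3(E_n[W]+E[W])$ for a constant $C$. Here
$E_n[W]=O_p(1)$. In a fixed basis of $V$, the linear form
$(E_n-E)[\phi^\tau h]$ and the quadratic form $(E_n-E)[\phi^\tau h^2]$ have
finitely many coefficients. Each is a centred sample mean with finite
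variance, and so is $O_p(n^{-1/2})$.

The coefficients of $h_t$ are smooth functions of $(\mu(t),\Sigma(t))$, so
(C2) gives $\|h_{t_n}-\delta_n^Tu\|=o_p(|\delta_n|)$. At $h=h_{t_n}$ the first
of the four terms is therefore $\delta_n^TS_n+o_p(|\delta_n|n^{-1/2})$. The
second is $-\frac12\delta_n^TJ_\tau\delta_n+o_p(|\delta_n|^2)$, by Proposition
\ref{moments}, and the last two are $o_p(|\delta_n|^2)$. Finally,
$2|\delta_n|n^{-1/2}\le|\delta_n|^2+n^{-1}$. \ \rule{0.5em}{0.5em}

\subsection{Appendix C (Proof of Proposition \ref{consistency})}

We use the Glivenko--Cantelli theorem for ellipsoids (Vapnik and Chervonenkis,
1971; Pollard, 1984, Chapter II, Theorem 14 and Lemma 18). It states that,
with $A$ ranging over all closed solid ellipsoids of $\mathbb R^m$,
\[
\omega_n=\sup_A\big|(E_n-E)[1_A]\big|\longrightarrow0
\quad\text{almost surely.}
\]

Let $\rho(x)=B_{1+\tau}(x)-B_\tau(x)=\int_0^xe^{\tau v}(e^v-1)\,dv$. This
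function is positive for $x\ne0$ and increases as $x$ moves away from $0$.
Define $D(h)=E[\phi^\tau\rho(h)]\in[0,\infty]$ for $h\in V$. Then
(\ref{identity}) reads
\[
L_n(t)=R_n(t)-D(h_t),\qquad R_n(t)=(E_n-E)[\phi^\tau B_\tau(h_t)].
\]

The function $D$ is positive on $V\setminus\{0\}$ and, by Fatou's lemma, lower
semicontinuous. It therefore has a positive lower bound on each sphere
$\|h\|=\eta>0$. The same bound holds for $\|h\|\ge\eta$, because
$D(\lambda h)$ is nondecreasing in $\lambda\ge0$. Hence, for $t_k\in\Theta_0$,
$D(h_{t_k})\to0$ forces $h_{t_k}\to0$. The quadratic and linear coefficients
then give $\Sigma(t_k)^{-1}\to\Sigma^{-1}$ and
$\Sigma(t_k)^{-1}\mu(t_k)\to\Sigma^{-1}\mu$, and so $t_k\to\theta$ by (C3).
Thus there is $\kappa>0$ such that $D(h_t)\ge\kappa$ for all $t\in\Theta_0$
with $|t-\theta|\ge\varepsilon$.

It now suffices to find $\gamma_n=o_p(1)$, not depending on $t$, such that
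\begin{equation}\label{noise}
|R_n(t)|\le\gamma_n\big(1+D(h_t)\big)\qquad\text{for all }t\in\Theta.
\end{equation}
Indeed, (\ref{noise}) gives $L_n(t)<0$ whenever $D(h_t)\ge\kappa$ and
$\gamma_n<\kappa/(1+\kappa)$.

For $\tau=0$, let $\gamma_n$ be the norm of the linear form $E_n-E$ on $V$,
relative to the norm $E[|h|]$. It tends to zero by the law of large numbers,
and (\ref{noise}) follows from $|x|\le e^x-x=1+\rho(x)$.

For $\tau>0$, we have
$\phi_t^\tau=\int_0^{c(t)^\tau}1_{\{\phi_t^\tau\ge v\}}\,dv$, and these level
sets are ellipsoids. Consequently
\[
\tau|R_n(t)|=\big|(E_n-E)[\phi_t^\tau-\phi^\tau]\big|
\le\omega_n\big(c(t)^\tau+c^\tau\big).
\]
Since $\rho\ge0$ and $\rho(x)\sim e^{(1+\tau)x}/(1+\tau)$ as $x\to+\infty$,
there is a constant $C$ with $e^{(1+\tau)x}\le C(1+\rho(x))$ for all real $x$.
By (\ref{power}),
\[
\frac{c(t)^\tau}{(1+\tau)^{m/2}}=\int\phi_t^{1+\tau}
=E\big[\phi^\tau e^{(1+\tau)h_t}\big]\le C\big(c^\tau+D(h_t)\big).
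\]
So (\ref{noise}) holds with $\gamma_n$ a constant multiple of $\omega_n$.
\ \rule{0.5em}{0.5em}

\end{document}
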